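# On Learning the Step Size in Wide State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state space models (SSMs) control their memory through a learned discretization step size. We determine what stochastic gradient descent (SGD) does to this step size as the state dimension $N_x$ grows, in one layer of width $N_u$ with an oscillatory spectrum such as S4D-Lin or S4D-Inv. The loss converges, but its gradient need not converge to the gradient of the limit. If $N_x/N_u\to\rho$, the shared selection weights follow gradient descent plus fresh Gaussian noise with variance proportional to $\rho$. The proportional and sequential limits therefore have different dynamics. The step-size bias of a single channel receives only noise, at every width. Depending on the learning rate it freezes, diverges, or performs a random walk for which descent and ascent have the same law. These results hold for any fixed number of steps, with the input and output matrices trained as well. Multiplying the readout of mode $n$ by $n^{-s}$ restores gradient descent for every $s>1/2$, and this threshold is sharp.

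## 1 Introduction

In S4D (Gu et al., 2022) and Mamba (Gu and Dao, 2023), each token advances a linear system by a time $\tau$, called the step size. Learning $\tau$ sets the timescale of a channel. Making it depend on the input lets the model choose what to forget.

Vankadara et al. (2024) derived the scaling rule $\mu$P-SSM by analyzing one gradient step as $N_u\to\infty$ and then $N_x\to\infty$. They freeze the step-size bias and expect that training it changes nothing. They also expect their conclusions to hold when $N_x$ and $N_u$ grow proportionally, and leave that limit open.

Their forward analysis rests on the fact that zero-order hold damps mode $n$ by a factor of order $1/n$. Differentiating in $\tau$ removes exactly this factor. This leads to our question:

*Does gradient descent still learn the step size when the state is large?*

For oscillatory spectra, the answer depends on how many channels share the parameter.

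**Our contributions:**

- We identify the limit of multi-step SGD at every ratio of state size to width (Theorem 3.2). It contains noise even when training is deterministic.
- We show that a parameter shared by $o(N_x)$ channels has no drift under any stable learning rate (Corollary 3.4).
- We give a reweighting of the modes that removes the noise, with a sharp exponent (Theorem 4.1).
- We prove a total-variation limit theorem for adaptive, nearly linear queries of a Gaussian vector (Lemma C.4). It needs no bound on how sensitively a query depends on earlier answers.

| Parameter | Limit of $N_x/N_u$ | Learning rate | Limiting update |
|---|---|---|---|
| Shared weights $W_\tau$ | $0$ | $1/N_u$ | gradient |
| Shared weights $W_\tau$ | $\rho\in(0,\infty)$ | $1/N_u$ | gradient $+\sqrt\rho\,\cdot$ noise |
| Shared weights $W_\tau$ | $\infty$ | $1/\sqrt{N_uN_x}$ | noise only |
| Channel bias $\tau_0^{(i)}$ | any | $N_u/\sqrt{N_x}$ | noise only |
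| $W_\tau$ or $\tau_0^{(i)}$, tapered readout | any | $1/N_u$ or $N_u$ | gradient |

Table 1: Learning rates that give step-size updates of order one, and their limits.

## 2 On the roughness of the loss in the step size

### 2.1 The layer and its training

Write $N=N_x$, $M=N_u$ and $A=\operatorname{diag}(a_1,\dots,a_N)$. Starting from $x_0^{(i)}=0$, channel $i\le M$ computes, for $l\le L$,

$$
\tau_l^{(i)}=\operatorname{softplus}(\tau_0^{(i)}+W_\tau\mathbf u_l),\qquad
x_l^{(i)}=e^{\tau_l^{(i)}A}x_{l-1}^{(i)}+u_l^{(i)}(e^{\tau_l^{(i)}A}-I)A^{-1}W_B\mathbf u_l .
$$

The prediction is

$$
f=\frac1M\sum_{i\le M}v_i\operatorname{Re}\big[(W_C\mathbf u_L)^\top x_L^{(i)}\big].
$$

The inputs are $\mathbf u_l=Uz_l$, where $z_l\in\mathbb R^d$ and the embedding $U$ has rows $U_i$ and satisfies $U^\top U=MI_d$. We do not train $A$, $U$ or $v$. An example is the tied readout $v=Uz$ for a fixed $z\in\mathbb R^d$.

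The entries of $W_B,W_C\in\mathbb C^{N\times M}$ start with independent $\mathcal N(0,1/M)$ real and imaginary parts. Their learning rates are $\eta_B/M$ and $\eta_C/M$. Thus the rows $b_n,c_n\in\mathbb C^d$ of $W_BU,W_CU$ start with standard normal real and imaginary parts, and take gradient steps of size $\eta_B,\eta_C$. The initial value of $\tau_0^{(i)}$ is $\beta_i$. We use the same initial sequences $(b_n,c_n)$ and $(\beta_i)$ for all $N$.

Rescaling $(W_B,W_C)$ by $(\sqrt N,1/\sqrt N)$ leaves $f$ unchanged and gives the initialization of $\mu$P-SSM. The rescaled learning rates are those of $\mu$P-SSM divided by $\sqrt M$, because we allow $v$ to correlate with $U$. The first step-size update does not depend on these rates.

We let $N\to\infty$ and train a step-size parameter $\theta\in\mathbb R^p$ from a fixed $\theta_0$. Let $m$ be the number of channels that depend on $\theta$. There are two settings.

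- **Shared.** Here $\theta=(W_\tau U)^\top$, the biases are frozen, and $m=M\to\infty$ at any rate.
- **Private.** Here $m$ is fixed and $\theta$ is the displacement of the first $m$ biases. The vector $W_\tau U$ is fixed. The width $M$ is fixed or tends to infinity. If $M=m$, we may also include $W_\tau U$ in $\theta$, so that all step-size parameters are trained.

**Assumption 2.1.**

1. $a_n=-\frac12+\mathrm i\omega_n$, where $0\le\omega_n\le Cn^2$ and $\omega_{n+1}-\omega_n\ge c>0$. Each $\omega_n$ may depend on $N$ but converges as $N\to\infty$.
2. The $\beta_i$ are i.i.d. and independent of $W_B,W_C$. Their density $\nu$ has compact support and bounded variation.
3. The pairs $(U_i,v_i)$ are deterministic and uniformly bounded. If $M\to\infty$, their empirical law converges. If $M$ is fixed, they do not depend on $N$. In the private setting, the first $m$ do not depend on $N$.

Part 1 covers S4D-Lin, with $\omega_n=\pi(n-1)$, and S4D-Inv, with $\omega_n=\frac{2N}{\pi}\frac{2n-1}{2N-2n+1}$. Part 2 covers $\beta_i\sim\operatorname{softplus}^{-1}(\mathcal U(0.001,0.1))$.

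Training lasts a fixed number $K$ of steps. Step $k$ uses one fixed sequence and a loss $\ell_k\in C^2(\mathbb R)$, with residual $r_k=\ell_k'(f_k)$. The same example may be used at every step.

### 2.2 The step response

Define

$$
\phi_n(t)=\frac{e^{a_nt}-1}{a_n},\qquad F(t)=\operatorname{Re}\sum_{n\le N}\phi_n(t)\,c_nb_n^\top,\qquad t_{ij}=\sum_{l=j}^L\tau_l^{(i)} .
$$

We call $F$ the step response. Token $j$ reaches the final state of mode $n$ with weight $\phi_n(t_{ij})-\phi_n(t_{i,j+1})$. Summation by parts therefore gives

$$
f=\mathcal F^N(F,\theta):=\frac1M\sum_{i\le M}\sum_{j\le L}\langle R_{ij},F(t_{ij})\rangle,\qquad R_{ij}=v_iz_L\big(u_j^{(i)}z_j-u_{j-1}^{(i)}z_{j-1}\big)^\top . \tag{1}
$$

Here $z_0=0$ and $\langle R,P\rangle=\operatorname{tr}(R^\top P)$. Matrix norms are Frobenius norms, and $\nabla$ denotes $\nabla_\theta$. Define the normalized gradient and a covariance matrix by

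$$
J=\frac Mm\nabla f=\frac1m\sum_{i\le m}\sum_j\langle R_{ij},F'(t_{ij})\rangle\nabla t_{ij}, \tag{2}
$$

$$
\Gamma^N(\theta)=\frac2m\sum_{i\le m}\sum_je^{-t_{ij}}\|R_{ij}\|^2\,\nabla t_{ij}\nabla t_{ij}^\top . \tag{3}
$$

A subscript $k$ on these objects refers to step $k$ and its sequence.

**Proposition 2.2 (Scale of the step-size gradient at initialization).** *Under Assumption 2.1, $\mathbb Ef_0^2=O(1)$, whereas*

$$
\mathbb E|J_0|^2=\frac Nm\,\mathbb E\operatorname{tr}\Gamma_0^N(\theta_0)+O\Big(1+\frac{\log N}m\Big).
$$

*Proof sketch.* The coefficients of $F$ have order $1/n$, as in the Paley–Wiener series for Brownian motion. Those of $F'$ have modulus $e^{-t/2}$ for every $n$. Each channel thus contributes variance of order $N$, and averaging over independent biases divides it by $m$. Full proofs of all statements are in Appendix C.

## 3 Identifying the training limit of the step size

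### 3.1 Forward signal propagation

Let $\mathcal F$ and $\Gamma$ be the limits of (1) and (3). An average over a fixed number of channels is kept. An average over a growing number becomes an expectation over the limiting law of $(U_i,v_i)$ and an independent $\beta\sim\nu$.

**Proposition 3.1 (The forward pass converges).** *Under Assumption 2.1, the initial step response converges locally uniformly, in probability, to $\operatorname{Re}\sum_{n\ge1}\phi_nc_nb_n^\top$, formed with the limiting frequencies. In the shared setting, $\theta\mapsto\mathcal F(G,\theta)$ is continuously differentiable for every continuous $G$.*

In the shared setting there is therefore one differentiable limiting loss, whatever the ratio $N/M$.

### 3.2 Backward signal propagation

Put

$$
\lambda_N=\sqrt{\frac m{m+N}},\qquad\sigma_N=\sqrt{\frac N{m+N}},
$$

and suppose that $(\lambda_N,\sigma_N)\to(\lambda,\sigma)$.

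The *limit chain* has infinitely many modes, step response $F_k$, and loss $\mathcal L_k=\ell_k(\mathcal F_k(F_k,\theta_k))$. Each $b_n$ and $c_n$ takes an ordinary gradient step on $\mathcal L_k$, while

$$
\theta_{k+1}=\theta_k-\eta\Big(\lambda\nabla\mathcal L_k+\sigma\,|r_k|\,\Gamma_k(\theta_k)^{1/2}\xi_k\Big). \tag{4}
$$

The $\xi_k\sim\mathcal N(0,I_p)$ are independent of each other and of the entire initialization. In the private setting $\lambda=0$, and the gradient term is omitted.

We call the chain *nondegenerate* if, almost surely, $r_k\ne0$ and $\Gamma_k(\theta_k)$ is invertible for every $k<K$. The first condition holds for the logistic loss, and for the squared loss with almost all labels. Appendix B gives simple sufficient conditions for the second.

**Theorem 3.2 (Limit of SGD at every aspect ratio).** *Under Assumption 2.1, train $\theta$ with learning rate $\eta_NM/\sqrt{m(m+N)}$, where $\eta_N\to\eta\in\mathbb R$. If the limit chain is nondegenerate, then $(\theta_k,F_k)_{k\le K}$ converges to it in distribution, with the locally uniform topology for $F_k$. The convergence is joint with any finite collection of the initial variables $b_n,c_n,\beta_i$.*

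*Proof sketch.* The first $N^{1/3}$ modes determine the loss and the drift. The others contribute a term that is nearly linear in their Gaussian readout weights. Along a generic fixed path, these linear forms are nearly orthogonal at different steps.

The difficulty is that SGD chooses its path using the same weights. Changing one weight can move $\theta_1$ by $N^{-1/2}$, while $F'$ oscillates on scales of $1/N$ and below. Small errors therefore cannot be propagated along the trajectory.

We bound the density of the trajectory from below instead. The update equations are triangular in time, so their Jacobian is one. This lets us estimate the density at a path while holding that path fixed. The lower bound has total mass tending to one, which identifies the law.

**Corollary 3.3 (The proportional limit is noisy).** *In the shared setting, let $N_x/N_u\to\rho<\infty$ and train $W_\tau$ with learning rate $\eta/N_u$. Under Assumption 2.1 and nondegeneracy, the limit is*

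$$
\theta_{k+1}=\theta_k-\eta\nabla\mathcal L_k-\eta\sqrt\rho\,|r_k|\,\Gamma_k(\theta_k)^{1/2}\xi_k .
$$

Taking $N_u\to\infty$ first corresponds to $\rho=0$. The sequential and proportional limits have the same loss and the same learning-rate scaling, but different dynamics.

**Corollary 3.4 (No learning rate restores the drift).** *Let $N/m\to\infty$, as always holds in the private setting. Under Assumption 2.1 and nondegeneracy:*

1. *If $\eta_N\to0$, then $\theta_k\to\theta_0$ in probability for every $k\le K$.*
2. *If $\eta_N\to\eta\ne0$, the limiting increments of $\theta$ are conditionally centered Gaussians. Replacing descent by ascent on $\theta$ leaves the limiting law of $(\theta_k,F_k)_{k\le K}$, and hence of all losses, unchanged.*
3. *If $|\eta_N|\to\infty$, then $|\theta_1|\to\infty$ in probability.*

Every sequence of learning rates has a subsequence of one of these types. In the second case the updates have order one, so a test of update sizes does not detect the failure.

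> **Conditions for learning the step size.** With an oscillatory spectrum, updates of order one are obtained with
>
> $$\eta_{W_\tau}\in\Theta\Big(\frac1{\sqrt{N_u(N_u+N_x)}}\Big),\qquad\eta_{\tau_0}\in\Theta\Big(\frac{N_u}{\sqrt{N_x}}\Big).$$
>
> The gradient survives only if $\Omega(N_x)$ channels share the parameter. The noise vanishes only if their number is much larger than $N_x$.

## 4 Tapering the readout restores gradient descent

Replace $W_C$ in the forward pass by $\operatorname{diag}(n^{-s})W_C$. This multiplies $\phi_n$ by $n^{-s}$ and does not change the set of functions that the layer can represent. For differentiable $G$, let $\mathcal J(G,\theta)$ be the limit of the channel average in (2), with $G$ in place of $F$.

**Theorem 4.1 (Sharp taper).** *Under Assumption 2.1, let $s>1/2$ and train $\theta$ with learning rate $\eta M/m$. In both settings, and at every aspect ratio, $(\theta_k,F_k)_{k\le K}$ converges in probability. The limiting $F_k$ are continuously differentiable on $(0,\infty)$, and (4) is replaced by*

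$$
\theta_{k+1}=\theta_k-\eta\,r_k\,\mathcal J_k(F_k,\theta_k).
$$

*The same holds without a taper for S4D-Real, where $a_n=-n$. Conversely, under Assumption 2.1 with $0\le s\le1/2$, we have $\mathbb E|J_0|^2\to\infty$ in the private setting whenever $\mathbb E\operatorname{tr}\Gamma_0(\theta_0)>0$.*

Real and oscillatory spectra thus have the same forward scaling but behave differently once the step size is trained.

## 5 Related work

**Scaling of SSMs.** The closest work is Vankadara et al. (2024), which builds on the maximal update parameterization of Yang and Hu (2021). For one layer, we go from one step to any fixed number, from an iterated limit to every aspect ratio, and from frozen to trained step sizes. Seo et al. (2026) study learning-rate transfer empirically at fixed state size.

**Sensitivity to timescales.** Zucchet and Orvieto (2024) show that long memory increases parameter sensitivity. Solozabal et al. (2025) document the dependence of diagonal SSMs on the initial step size. Yu and Erichson (2025) stabilize Mamba by slowing the training of its step size. Humphries and Midgley (2026) bound the effect of step-size perturbations uniformly in sequence length. These works do not derive a training limit in the state size. Our taper is related to the frequency reweighting of Yu et al. (2024).

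**Rough landscapes.** Balduzzi et al. (2017) describe gradients that resemble white noise as depth grows. The idea that deterministic gradient descent on a multiscale loss behaves stochastically appears in Kong and Tao (2020). They show that limits of suitably regular invariant measures, whose existence is assumed, are invariant for a map with bounded noise. We obtain the law of the trajectory from a fixed start, on a random landscape that is itself being trained.

**Adaptive Gaussian queries.** Exactly linear queries are handled by Gaussian conditioning (Bolthausen, 2014). Ours are nonlinear because both $W_B$ and $W_C$ are trained. Lemma C.4 uses the unit-Jacobian idea familiar from the formalism of Martin, Siggia and Rose (1973), and a mollification like that in proofs of the Kac–Rice formula (Azaïs and Wschebor, 2009).

## 6 Discussion

Convergence of the loss does not determine how a wide oscillatory SSM trains. Modes with a vanishing effect on the output can dominate the step-size gradient. Averaging over channels suppresses them, and $N_u\asymp N_x$ is the critical scale.

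**Scope.** We treat one zero-order-hold layer, batch size one, and a fixed number of SGD steps. We do not cover Adam, deep networks, trained $A$, or training times that grow with $N_x$. When $N_u\to\infty$, we train only finitely many biases. Our statements about a bias's first update also apply when all biases are trained, since that update depends only on the initialization. Default Mamba has a real spectrum and $N_u\gg N_x$, and our results do not predict noise for it. We report no experiments.

## References

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? arXiv:1702.08591, 2017.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

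A. Gu, A. Gupta, K. Goel and C. Ré. On the parameterization and initialization of diagonal state space models. arXiv:2206.11893, 2022.

J. Humphries and D. Midgley. A log-timescale perturbation bound for selective state space models at every sequence length. arXiv:2611.21952, 2026.

L. Kong and M. Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. arXiv:2002.06189, 2020.

P. C. Martin, E. D. Siggia and H. A. Rose. Statistical dynamics of classical systems. *Phys. Rev. A* 8, 1973.

J. Seo et al. Learning rate transfer for hybrid Transformer-SSM architectures. arXiv:2610.01172, 2026.

R. Solozabal et al. Uncovering the spectral bias in diagonal state space models. arXiv:2508.20441, 2025.

L. C. Vankadara, J. Xu, M. Haas and V. Cevher. On feature learning in structured state space models. NeurIPS, 2024.

G. Yang and E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

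A. Yu and N. B. Erichson. Block-biased Mamba for long-range sequence processing. arXiv:2505.09022, 2025.

A. Yu et al. Tuning frequency bias of state space models. arXiv:2410.02035, 2024.

N. Zucchet and A. Orvieto. Recurrent neural networks: Vanishing and exploding gradients are not the end of the story. arXiv:2405.21064, 2024.

## A Background

For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$
\Big\|\sum_jV_j\Big\|_{L^q}\le C_q\Big(\sum_j\|V_j\|_{L^q}^2\Big)^{1/2}. \tag{5}
$$

We also use Kolmogorov's criterion. Processes with $G(0)=0$ that satisfy $\mathbb E|G(t)-G(t')|^q\le C|t-t'|^{1+\epsilon}$ uniformly have continuous versions, and these are tight in $C[0,T]$.

As in random matrix theory, write $V\prec\epsilon$ if, for all $\delta,D>0$, we have $\mathbb P(V>N^\delta\epsilon)\le N^{-D}$ for large $N$.

**Lemma A.1.** *Let $G$ be a random $C^1$ function on a fixed cube in $\mathbb R^p$. Suppose that $\|G(\theta)\|_{L^q}\le C_q\epsilon$ and $\|\nabla G(\theta)\|_{L^q}\le C_q\epsilon N^2$ for all $\theta$ and $q$. Then $\sup|G|\prec\epsilon$.*

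*Proof.* Divide the cube into cubes of side $h\asymp N^{-2}$. On each of them, Morrey's inequality gives $\sup|G|^q\le C_qh^{-p}\int(|G|^q+h^q|\nabla G|^q)$ for $q>p$. Summing gives $\mathbb E\sup|G|^q\le C_qN^{2p}\epsilon^q$. Apply Markov's inequality with $q$ large. ∎

## B Definitions

Unless stated otherwise, step-size parameters lie in a fixed cube $[-H,H]^p$. All $t_{ij}$ then lie in a compact subinterval of some $(0,T]$, and $\|\cdot\|_\infty$ is the supremum on $[0,T]$. Constants may depend on $H$ and $T$, but not on $N$ or $M$. We repeatedly use

$$
|\phi_n|\le C/n,\qquad\partial_{\beta_i}t_{ij}\ge c,\qquad|\partial_{\beta_i}(t_{ij}-t_{ij'})|\ge c\quad(j\ne j'). \tag{6}
$$

The last two bounds hold because softplus has positive derivative and the biases are bounded.

**Driven and truncated runs.** Put $w_n=(b_n,c_n)$ and $P_n=c_nb_n^\top$. These denote initial values, and $w_{n,k},P_{n,k}$ denote the values at step $k$. By (1),

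$$
f_k=\operatorname{Re}\sum_n\langle\Phi_{n,k},P_{n,k}\rangle,\qquad\Phi_{n,k}=\frac1M\sum_{i,j}\phi_n(t_{ij})R_{ij}.
$$

The updates are

$$
b_{n,k+1}=b_{n,k}-\eta_Br_k\overline{\Phi_{n,k}^\top c_{n,k}},\qquad c_{n,k+1}=c_{n,k}-\eta_Cr_k\overline{\Phi_{n,k}b_{n,k}} . \tag{7}
$$

Since $\|\Phi_{n,k}\|\le C/n$, bounded residuals give

$$
\|P_{n,k}-P_n\|\le C|w_n|^2/n . \tag{8}
$$

The *driven run* along a prescribed path $(\theta_k)$ performs (7) with its own residuals. The *truncated run* does the same using only the modes $n\le N_0:=\lfloor N^{1/3}\rfloor$, and its quantities carry a tilde. SGD is the driven run whose path satisfies

$$
\theta_{k+1}=\theta_k-\eta_N\lambda_Nr_kJ_k . \tag{9}
$$

In the infinite model, $F_k=F_0+\operatorname{Re}\sum_n\phi_n(P_{n,k}-P_n)$. This series converges uniformly by (8), because $\sum_n|w_n|^2/n^2<\infty$ almost surely.

**Signal and fluctuation.** Let $\mathcal S^N(G,\theta)$ be (2), with $G$ in place of $F$, averaged over the biases while $G$ is held fixed. Integration by parts in $\beta_i$ gives

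$$
\mathcal S^N(G,\theta)=-\frac1m\sum_{i\le m}\sum_j\int\langle R_{ij},G(t_{ij})\rangle\;d_{\beta_i}\!\Big(\nu(\beta_i)\frac{\nabla t_{ij}}{\partial_{\beta_i}t_{ij}}\Big). \tag{10}
$$

These measures have bounded total variation, by (6) and the assumption on $\nu$. So (10) defines $\mathcal S^N$ for continuous $G$, and

$$
|\mathcal F^N(G,\theta)|+|\mathcal S^N(G,\theta)|\le C\|G\|_\infty . \tag{11}
$$

For fixed $G$, both functionals are equicontinuous in $\theta$. Put $\tilde S_k=\mathcal S_k^N(\tilde F_k,\theta_k)$.

Define $p$-tuples of matrices

$$
\psi_{ni}=\sum_je^{a_nt_{ij}}\,\nabla t_{ij}\otimes R_{ij},\qquad\Delta_n=\frac1m\sum_{i\le m}(\psi_{ni}-\mathbb E\psi_{ni}),
$$

with expectations taken at fixed $\theta$. The same integration by parts, applied to $\phi_n$, gives $\|\mathbb E\psi_{ni}\|\le C/n$. Moreover,

$$
J_k=\mathcal S_k^N(F_k,\theta_k)+\operatorname{Re}\sum_n\langle\Delta_{n,k},P_{n,k}\rangle . \tag{12}
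$$

Let $X$ be the real standard Gaussian vector formed by $(c_n)_{N_0<n\le N}$, and let $Y$ collect all other initial variables. Define a matrix $Q_k$, which depends only on $Y$ and $\theta_k$, by

$$
Q_kX=\sqrt{m/N}\;\operatorname{Re}\sum_{N_0<n\le N}\langle\Delta_{n,k},c_nb_n^\top\rangle .
$$

**Nondegeneracy.** Call a channel *active* if all its $R_{ij}$ are nonzero. If $e^\top\Gamma e=0$, then $e\cdot\nabla t_{ij}=0$ for all $j$ on almost every active channel. Taking differences gives $e\cdot\nabla\tau_l^{(i)}=0$ for all $l$. Hence $\Gamma$ is invertible at every $\theta$ in these cases:

- In the shared setting, the $z_l$ span $\mathbb R^d$ and active channels have positive limiting mass.
- In the private setting, the first $m$ channels are active. If $\theta$ includes $W_\tau U$, we also require that the $z_l$ affinely span $\mathbb R^d$.

For the squared loss, the limiting law of $f_k$ depends only on earlier labels and has at most countably many atoms. Thus $r_k\ne0$ almost surely for Lebesgue-almost all labels.

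## C Proofs

### C.1 Initialization and the forward pass

***Proof of Proposition 2.2.*** For a fixed complex matrix $\Psi$, we have $\mathbb E(\operatorname{Re}c_n^\top\Psi b_n)^2=2\|\Psi\|^2$. Given the biases, the modes are independent and centered. Hence $\mathbb Ef_0^2=2\sum_n\mathbb E\|\Phi_{n,0}\|^2=O(1)$.

Likewise, $\mathbb E|J_0|^2=2\sum_n\mathbb E\|\Psi_n\|^2$ with $\Psi_n=\frac1m\sum_i\psi_{ni}$. Independence of the channels gives

$$
\mathbb E\|\Psi_n\|^2=m^{-2}\sum_i\mathbb E\|\psi_{ni}\|^2+O(n^{-2}).
$$

In $\|\psi_{ni}\|^2$, a term with $j\ne j'$ has phase $\omega_n(t_{ij}-t_{ij'})$. Its expectation is $O(1/n)$, by (6) and integration by parts. The terms with $j=j'$ give the trace of (3). Therefore

$$
2\,\mathbb E\|\Psi_n\|^2=\frac1m\mathbb E\operatorname{tr}\Gamma_0^N(\theta_0)+O\Big(\frac1{n^2}+\frac1{mn}\Big). \tag{13}
$$

Sum over $n$. ∎

***Proof of Proposition 3.1.*** We have $|\phi_n(t)-\phi_n(t')|\le C\min(|t-t'|,1/n)$, and the squares of these bounds sum to at most $C|t-t'|$. By (5), every partial sum $G$ of the initial series satisfies $\mathbb E\|G(t)-G(t')\|^4\le C|t-t'|^2$. So the partial sums are tight. They converge pointwise in $L^2$ by dominated convergence, and hence uniformly in probability. This applies to both $F_0$ and $\tilde F_0$.

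In the shared setting, let $\mathcal S$ be the limit of (10). For $G\in C^1$, differentiation under the expectation gives $\nabla\mathcal F(G,\theta)=\mathcal S(G,\theta)$. By (11) and uniform approximation, this identity extends to continuous $G$. ∎

**Lemma C.1 (Continuity of the truncated run).** *Suppose that random points $\theta_j^N$ converge in probability to $\theta_j$ for $j\le k$. Along this path, the following hold in probability:*

$$
\tilde F_{k+1}\to F_{k+1},\qquad\tilde r_k\to r_k,\qquad\lambda_N\tilde r_k\tilde S_k\to\lambda\nabla\mathcal L_k,\qquad\Gamma_k^N(\theta_k^N)\to\Gamma_k(\theta_k).
$$

*The limits belong to the infinite model driven by $(\theta_j)$.*

*Proof.* By tightness we may localize the path to a cube. At fixed arguments, $\mathcal F^N$ and $\Gamma^N$ converge in probability, by Assumption 2.1 and the law of large numbers. In the shared setting $\mathcal S^N$ also converges. Equicontinuity makes these limits uniform on compact sets of $(G,\theta)$, so they apply to convergent random arguments. In the private setting, $\lambda_N\mathcal S^N\to0$ by (11).

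Now use induction, starting from $\tilde F_0\to F_0$. Convergence of $\tilde F_j$ gives convergence of $\tilde r_j$ and of the drift. By (7), each fixed mode converges at step $j+1$. By (6) and (8), the terms of $\tilde F_{j+1}-\tilde F_0$ are bounded by $|w_n|^2/n^2$ times a tight constant. Dominated convergence gives $\tilde F_{j+1}\to F_{j+1}$. ∎

### C.2 The contribution of the high modes

**Lemma C.2 (Linearization).** *With probability tending to one, the following holds simultaneously for all paths in the cube and all $x$ with $|x-X|\le H$. The driven run initialized with $x$ in place of $X$ satisfies $\|F_k-\tilde F_k\|_\infty\le N^{-1/8}$ and*

$$
\lambda_Nr_kJ_k=\lambda_N\tilde r_k\tilde S_k+\sigma_N\tilde r_kQ_kx+\mathcal E_k,\qquad|\mathcal E_k|+\|\partial_x\mathcal E_k\|\le N^{-1/8}.
$$

*In addition, $\sup_{\theta_k}|Q_kX|\prec1$.*

*Proof.* Gaussian tails, (5) and Lemma A.1 give, uniformly over the cube,

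$$
\max_{n\le N}|w_n|\prec1,\qquad\max_{n\le N}\|\Delta_{n,k}\|\prec m^{-1/2},\qquad|Q_kX|\prec1,\qquad\Big\|\operatorname{Re}\sum_{n>N_0}\phi_nP_n\Big\|_\infty\prec N^{-1/6}.
$$

For $Q_kX$, apply (5) conditionally on the biases. The derivative hypothesis of Lemma A.1 holds because $|a_n|\le CN^2$. The first two bounds also give $\|Q_k\|\prec1$. All these bounds persist when $X$ is replaced by any $x$ with $|x-X|\le H+1$. For the last one, use Cauchy–Schwarz.

First treat the residuals in (7) as free variables $\mathsf r$ in a fixed bounded set. Let $\tilde F_k(\mathsf r)$ be the part of $F_k(\mathsf r,x)$ with $n\le N_0$. By (8),

$$
\|F_k(\mathsf r,x)-\tilde F_k(\mathsf r)\|_\infty\prec N^{-1/6}. \tag{14}
$$

By (12) and $\sigma_N\sqrt{m/N}=\lambda_N$,

$$
\begin{aligned}
\lambda_NJ_k-\lambda_N\mathcal S_k^N(\tilde F_k(\mathsf r),\theta_k)-\sigma_NQ_kx
={}&\lambda_N\mathcal S_k^N(F_k-\tilde F_k,\theta_k)+\lambda_N\operatorname{Re}\sum_{n\le N_0}\langle\Delta_{n,k},P_{n,k}\rangle\\
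&+\lambda_N\operatorname{Re}\sum_{n>N_0}\langle\Delta_{n,k},P_{n,k}-P_n\rangle .
\end{aligned} \tag{15}
$$

Since $\lambda_Nm^{-1/2}\le N^{-1/2}$, the three terms are respectively $\prec N^{-1/6}$, $\prec N_0N^{-1/2}$ and $\prec N^{-1/2}\log N$. So (15) is $\prec N^{-1/6}$.

The differences in (14) and (15) are polynomials of bounded degree in $(\mathsf r,x)$. On a unit segment, the derivative of such a polynomial is bounded by a constant times its supremum. Their first derivatives therefore obey the same bounds after the domain is shrunk by one unit.

It remains to insert the actual residuals. The coefficients of the polynomial $\tilde F_k(\mathsf r)$ have norm at most $C\Lambda$, where

$$
\Lambda=\|\tilde F_0\|_\infty+\sum_n|w_n|^2/n^2
$$

is tight. On the event $\Lambda\le\Lambda_0$, the $\tilde r_k$ are bounded by a constant $C_0$. Take $[-C_0-2,C_0+2]^K$ as the range of $\mathsf r$. The residuals solve

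$$
r_k=\ell_k'\big(\mathcal F_k^N(F_k(r_{<k},x),\theta_k)\big),\qquad\tilde r_k=\ell_k'\big(\mathcal F_k^N(\tilde F_k(\tilde r_{<k}),\theta_k)\big).
$$

Since $\ell_k\in C^2$, induction using (14) and its derivative bound gives $|r_k-\tilde r_k|+\|\partial_xr_k\|\prec N^{-1/6}$ on this event. Substitute into (14) and (15), and use $|Q_kx|+\|Q_k\|\prec1$. This proves the claim on the event. Finally, let $\Lambda_0\to\infty$. ∎

**Lemma C.3 (Orthogonality along most paths).** *For a deterministic path, put*

$$
\Upsilon=\sum_{k'\le k<K}\big\|Q_kQ_{k'}^\top-1_{k=k'}\Gamma_k^N(\theta_k)\big\| .
$$

*Then $\int\mathbb E\Upsilon\,d\theta_1\cdots d\theta_{K-1}\le CN^{-1/2}$, where each integration is over the cube.*

*Proof.* Let $h_N(t)=\frac1N\sum_{N_0<n\le N}e^{\mathrm i\omega_nt}$. The frequency gap gives

$$
\int_{-T}^T|h_N|^2\,dt\le C\int_{\mathbb R}|h_N|^2e^{-t^2/2}\,dt\le\frac C{N^2}\sum_{n,n'}e^{-(\omega_n-\omega_{n'})^2/2}\le\frac CN . \tag{16}
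$$

Fix an entry $(e,e')$. Unprimed objects refer to step $k$ and coordinate $e$, and primed objects to step $k'$ and coordinate $e'$. The entry of $Q_kQ_{k'}^\top$ equals

$$
\frac mN\operatorname{Re}\sum_{n>N_0}(\Delta_nb_n)^\top\overline{\Delta_n'b_n}.
$$

Given the biases, the summands are independent. Also $\mathbb E\|\Delta_n\|^4\le Cm^{-2}$ by (5). So the entry differs by $O(N^{-1/2})$ in $L^2$ from its conditional mean, which is

$$
\frac2m\operatorname{Re}\sum_{i,i'\le m}\chi_{ii'},\qquad\chi_{ii'}=\frac1N\sum_{n>N_0}\big\langle\psi_{ni}-\mathbb E\psi_{ni},\,\overline{\psi'_{ni'}-\mathbb E\psi'_{ni'}}\big\rangle .
$$

Since $\|\mathbb E\psi_{ni}\|\le C/n$,

$$
\chi_{ii'}=\sum_{j,j'}h_N(t_{ij}-t'_{i'j'})\,e^{-(t_{ij}+t'_{i'j'})/2}\,\partial_et_{ij}\,\partial_{e'}t'_{i'j'}\,\langle R_{ij},R'_{i'j'}\rangle+O\Big(\frac{\log N}N\Big).
$$

*Different channels.* For $i\ne i'$, the variable $t_{ij}$ has bounded density and is independent of $t'_{i'j'}$. Thus $\mathbb E|\chi_{ii'}|^2\le C/N$ by (16). Each $\chi_{ii'}$ is centered in each of its two biases, so terms with different unordered pairs $\{i,i'\}$ are orthogonal. Hence $\frac1m\sum_{i\ne i'}\chi_{ii'}$ has $L^2$ norm $O(N^{-1/2})$.

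*The same channel and step.* For $j\ne j'$, the difference $t_{ij}-t_{ij'}$ has bounded density by (6). These terms have $L^1$ norm $O(N^{-1/2})$. The terms with $j=j'$ contribute $(1-N_0/N)$ times the entry of $\Gamma_k^N$.

*The same channel and $k>k'$.* Integrate over coordinate $e$ of $\theta_k$, holding everything else fixed. The time $t_{ij}$ is convex in this coordinate, because softplus is convex. The range of integration therefore splits into two intervals on which $t_{ij}$ is monotone. Changing variables on each gives

$$
\int|h_N(t_{ij}-t'_{ij'})|\,|\partial_et_{ij}|\,d\theta_{k,e}\le2\int_{-T}^T|h_N|\,dt\le CN^{-1/2}.
$$

The remaining factors are bounded. Adding the three cases proves the lemma. ∎

### C.3 Adaptive queries

Write $\zeta=(\zeta_0,\dots,\zeta_{K-1})\in\mathbb R^{pK}$. A map $g(\zeta,\cdot)$ with values in $\mathbb R^{pK}$ is *causal* if its block $g_k$ depends on $\zeta$ only through $\zeta_0,\dots,\zeta_{k-1}$.

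**Lemma C.4.** *For each $N$, let $X$, $Y$ and $\xi$ be independent random vectors, with $X$ standard Gaussian and $\xi\sim\mathcal N(0,I_{pK})$. Let $g(\zeta,x,y)$ be measurable, causal, continuous in $(\zeta,x)$ and $C^1$ in $x$. Let $Z$ be the unique solution of $Z=g(Z,X,Y)$. Suppose there are matrices $\Pi=\Pi(\xi,Y)$ such that, in probability,*

1. *$\Pi\Pi^\top\to I$;*
2. *for every $H$, $\ \sup_{|x-X|\le H}\big(|g(\xi,x,Y)-\Pi x|+\|\partial_xg(\xi,x,Y)-\Pi\|\big)\to0$.*

*Then the total variation distance between the laws of $(Z,Y)$ and $(\xi,Y)$ tends to zero.*

Both hypotheses are checked at the independent point $\xi$, not at $Z$.

*Proof.* Replace $\Pi$ by $(\Pi\Pi^\top)^{-1/2}\Pi$. Where this is undefined, use any matrix with orthonormal rows. Hypothesis 2 persists because $\Pi X$ is tight. So we may assume that $\Pi\Pi^\top=I$.

*A lower bound on the law of $Z$.* For fixed $(x,y)$, causality makes $\zeta\mapsto\zeta-g(\zeta,x,y)$ a homeomorphism that preserves Lebesgue measure. Let $Z_\epsilon$ be the preimage, under this map at $(X,Y)$, of an independent uniform point of the ball $B_\epsilon$. Then $Z_\epsilon\to Z$ in probability as $\epsilon\to0$, with $N$ fixed. Given $Y$, it has density

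$$
\varpi_\epsilon(\zeta\mid Y)=\frac{\mathbb P\big(|\zeta-g(\zeta,X,Y)|<\epsilon\mid Y\big)}{|B_\epsilon|}.
$$

Apply Fatou's lemma against nonnegative bounded continuous functions, along a sequence $\epsilon\to0$. It shows that the conditional law of $Z$ dominates the measure with density $\varpi=\liminf\varpi_\epsilon$.

*Evaluation at a fixed $\zeta$.* Given $\xi=\zeta$ and $Y$, write $X=X^\perp+\Pi^\top V$. Here $V$ has the standard Gaussian density $\gamma$ on $\mathbb R^{pK}$ and is independent of $X^\perp$. Put $G(v)=g(\zeta,X^\perp+\Pi^\top v,Y)$. For $\delta<1/2$, let $\mathcal G$ be the event

$$
|\xi|\le H,\qquad\sup_{|v|\le H+1}\big(|G(v)-v|+\|\partial_vG(v)-I\|\big)\le\delta .
$$

It is determined by $(\xi,Y,X^\perp)$. Since $|X^\perp+\Pi^\top v-X|=|v-V|$ and $V$ is tight, hypothesis 2 gives $\mathbb P(\mathcal G)\to\mathbb P(|\xi|\le H)$.

On $\mathcal G$, the map $v\mapsto\zeta+v-G(v)$ is a contraction of the closed ball of radius $\delta$ about $\zeta$. So $G(v^*)=\zeta$ for some $v^*$ in that ball. For small $\epsilon$, the map $G$ sends the ball of radius $\epsilon/(1+\delta)$ about $v^*$ into the ball of radius $\epsilon$ about $\zeta$. Also $\gamma(v^*)\ge e^{-(H+1)\delta}\gamma(\zeta)$. Integrating over $V$ and applying Fatou's lemma in $X^\perp$ gives

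$$
\varpi(\zeta\mid Y)\ge c_{H,\delta}\,\gamma(\zeta)\,\mathbb P(\mathcal G\mid\xi=\zeta,Y),\qquad c_{H,\delta}=e^{-(H+1)\delta}(1+\delta)^{-pK}.
$$

The right side is at most $\gamma(\zeta)$. The two laws therefore share a submeasure of mass $c_{H,\delta}\mathbb P(\mathcal G)$. Let $N\to\infty$, then $\delta\to0$, then $H\to\infty$. ∎

### C.4 The main results

***Proof of Theorem 3.2.*** Put $\kappa=1/(10pK)$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $|\eta_N|\sigma_N\le N^{-\kappa}$ for all $N$.* Then $\eta\sigma=0$. Suppose that the SGD path converges in probability up to step $k$. By (9) and Lemma C.2,

$$
\theta_{k+1}=\theta_k-\eta_N\lambda_N\tilde r_k\tilde S_k+o_{\mathbb P}(1).
$$

Lemma C.1 shows that $\theta_{k+1}$ converges to the right side of (4). This completes the induction, and Lemmas C.1 and C.2 give the convergence of $F_k$.

*Case 2: $|\eta_N|\sigma_N>N^{-\kappa}$ for all $N$.* For $\zeta\in\mathbb R^{pK}$, use the truncated run to define a path $\theta(\zeta)$ recursively by

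$$
\theta_{k+1}=\theta_k-\eta_N\big(\lambda_N\tilde r_k\tilde S_k+\sigma_ND_k\zeta_k\big),\qquad D_k=\big(\tilde r_k^2\,\Gamma_k^N(\theta_k)+N^{-1}I\big)^{1/2}.
$$

This path depends only on $(\zeta,Y)$. Drive the full run along it, with $x$ in place of $X$, and set

$$
g_k(\zeta,x,Y)=(\sigma_ND_k)^{-1}\lambda_N\big(r_kJ_k-\tilde r_k\tilde S_k\big).
$$

The map $g$ is causal and has the regularity required in Lemma C.4. If $Z=g(Z,X,Y)$, then $\theta(Z)$ satisfies (9). So $\theta(Z)$ is exactly the SGD path.

Now consider $\theta(\xi)$. By Lemma C.1 and induction, this path and its truncated run converge in probability to the limit chain. By nondegeneracy, the $\|D_k^{-1}\|$ are tight. Let $\Omega_H$ be the event that $\theta_k\in[-H,H]^p$ and $|\tilde r_k|,\|D_k^{-1}\|\le H$ for all $k<K$. Then $\liminf_N\mathbb P(\Omega_H)\to1$ as $H\to\infty$.

Let $\Pi$ have blocks $\Pi_k=\tilde r_kD_k^{-1}Q_k$, evaluated along $\theta(\xi)$. Then $g_k-\Pi_kx=(\sigma_ND_k)^{-1}\mathcal E_k$. Since $\eta_N$ is bounded, $\sigma_N\ge cN^{-\kappa}$. As $\kappa<1/8$, Lemma C.2 gives hypothesis 2 of Lemma C.4.

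Given $Y$ and the earlier points, $\theta_{k+1}(\xi)$ is Gaussian with covariance $\eta_N^2\sigma_N^2D_k^2$. So the conditional law of $(\theta_1,\dots,\theta_{K-1})$ given $Y$, restricted to $\Omega_H$, has density at most $CN^{\kappa pK}=CN^{1/10}$. The quantity $\Upsilon$ depends only on $Y$ and the path. Lemma C.3 therefore gives

$$
\mathbb E\big[\Upsilon(\theta(\xi))\,1_{\Omega_H}\big]\le CN^{1/10-1/2}\to0 .
$$

Consequently

$$
\Pi_k\Pi_{k'}^\top=1_{k=k'}(I-N^{-1}D_k^{-2})+o_{\mathbb P}(1),
$$

which gives hypothesis 1.

By Lemma C.4, the laws of $(Z,Y)$ and $(\xi,Y)$ merge in total variation. Hence the SGD path and its truncated run converge in distribution to the limit chain. Any fixed initial variable belongs to $Y$ for large $N$, so the convergence is joint. The SGD path is now known to be tight, so Lemma C.2 lets us replace $\tilde F_k$ by $F_k$ on any $[0,T]$. ∎

***Proofs of Corollaries 3.3 and 3.4.*** Since $U^\top U=MI$, the rate $\eta/M$ on $W_\tau$ is the rate $\eta$ on $\theta$. Corollary 3.3 is therefore Theorem 3.2 with $\eta_N=\eta\sqrt{1+N/M}$.

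If $N/m\to\infty$, then $(\lambda,\sigma)=(0,1)$. Parts 1 and 2 of Corollary 3.4 follow from (4) and the symmetry $\xi\mapsto-\xi$. For part 3, apply Theorem 3.2 with $K=1$ and $\eta_N=1$. It shows that $\lambda_Nr_0J_0$ converges in distribution to a law with no atom at zero. This vector does not depend on the learning rate, so (9) gives the claim. ∎

***Proof of Theorem 4.1.*** With the taper, $F_0'(t)=\operatorname{Re}\sum_nn^{-s}e^{a_nt}P_n$. Choose $\epsilon\in(0,1)$ with $2s-4\epsilon>1$. We have

$$
|e^{a_nt}-e^{a_nt'}|\le\min(2,Cn^2|t-t'|)\le Cn^{2\epsilon}|t-t'|^\epsilon .
$$

By (5), the increments of $F_0'$ have $L^q$ norm at most $C_q|t-t'|^\epsilon$. Taking $q>1/\epsilon$ and arguing as in Proposition 3.1 shows that $F_0$ converges in probability in $C^1[0,T]$. By (8), training changes the $n$th term of $F$ by at most $C|w_n|^2n^{-1-s}$ in $C^1$ norm. This bound is almost surely summable.

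For S4D-Real, the bounds on $\phi_n$ used in Proposition 3.1 and in (8) still hold. On $[t_0,T]$ with $t_0>0$, the $n$th term of $F_k'$ is at most $C|w_n|^2e^{-nt_0}$, which is also summable.

In both cases the induction in Lemma C.1 applies to the full run, now in $C^1[t_0,T]$. The functional (2) converges to $\mathcal J$ uniformly on compact subsets of $C^1[t_0,T]\times[-H,H]^p$, by the same equicontinuity argument. So $J_k\to\mathcal J_k(F_k,\theta_k)$, and the update $\theta_{k+1}=\theta_k-\eta r_kJ_k$ passes to the limit.

For the converse, $\mathbb E|J_0|^2=2\sum_{n\le N}n^{-2s}\,\mathbb E\|\Psi_n\|^2$. In the private setting, $m$ and $\Gamma_0^N$ do not depend on $N$. By (13), $\mathbb E\|\Psi_n\|^2$ is then bounded below by a positive constant for all large $n$. The sum diverges when $s\le1/2$. ∎
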